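# Finite Width Fluctuations in Mean Field Neural Networks from a Single Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the finite width expansion that Bordelon and Pehlevan derived, by a formal path integral, for deep feature learning networks. Averages of functions of the kernels and predictions have an expansion to all orders in 1/width, equal to the saddle point expansion of the dynamical mean field theory (DMFT) action. In particular, the inverse Hessian of the action gives the leading covariance. The result holds at any depth, feature learning strength and step size, for any finite number of gradient steps, and for smooth activations with polynomially bounded derivatives. The proof Taylor expands along a path from independent neurons to the network and bounds the remainder by counting. It needs no conditioning and no nondegeneracy assumption. For gradient flow we obtain the expansion order by order in time, but not at a fixed positive time.

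## 1 Introduction

In the mean field parameterization, a network learns features even at infinite width, where its kernels and predictions follow deterministic equations [2, 3]. At width $N$ these quantities depend on the initialization. Bordelon and Pehlevan [1, Propositions 1 and 2] described this dependence by expanding an integral $\int e^{NS}$ around a saddle point. They obtained a series in $1/N$ and a leading covariance $N^{-1}D^{-1}\kappa D^{-\top}$.

As they point out, their derivation is formal. Laplace's method does not apply to it directly, since $e^{NS}$ is not a probability density and the Hessian of $S$ is indefinite. In this paper we start from the network and never form that integral. Our contributions are the following.

1. We prove the expansion to all orders for gradient descent (Proposition 1). The only outside estimates are the Gaussian Poincaré inequality and the norm bound for a Gaussian matrix. The infinite width limit is proved along the way.
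2. We treat the response functions as ordinary order parameters. The full Hessian is then inverted in one line (Proposition 2), in place of the block enumeration and Schur complement of [1, App. E].
3. We extend the expansion to every Taylor coefficient in time of gradient flow (Proposition 3). We also show that, for our class of activations, the continuous time saddle point need not exist at positive times.

### 1.1 Related Works

The infinite width limit was obtained with tensor programs in [3] and with the Martin–Siggia–Rose formalism [4] in [2]. Central limit theorems for two-layer networks are well established; see [5]. For deep networks, the closest rigorous result we know is the second-order master theorem of Wen et al. [6]. It gives a central limit theorem for programs in which no empirical average enters a matrix product. This covers finitely many training steps with polynomial activations and loss. Its proof combines Gaussian conditioning, rank stability of Gram matrices, a conditional central limit theorem and an induction over auxiliary averages. We need none of these, and we also obtain the higher orders and their identification with the action. Convergence rates for training in the NTK parameterization appear in [7].

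Our interpolation is the *frozen path* of Bosch [8], a relative of Guerra's interpolation [9]. Bosch used it to prove DMFT at rate $N^{-1/2}$ for a Gaussian data matrix. Panahi [10] gives a related comparison. Parraud [11] iterated an interpolation to obtain all orders for random matrices, and Golikov and Yang [12] used interpolation and moment bounds for smooth tensor programs. We also borrow random probes for traces [13] and the standard characterization of a perturbation series by its Schwinger–Dyson equations [14]. The main new step is the counting bound of Lemma 3.

## 2 Problem Setup

Call a function *tempered* if it is smooth and it and each of its derivatives are bounded by a polynomial. Fix inputs $x_1,\dots,x_P\in\mathbb R^d$, a tempered activation $\phi$ and a tempered loss $\mathcal L(f_1,\dots,f_P)$. Test points are inputs that the loss ignores. The network has $L$ hidden layers of width $N$:

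$$
h^1_\mu=\frac{W^0x_\mu}{\sqrt d},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad f_\mu=\frac{w\cdot\phi(h^L_\mu)}{\gamma N}. \tag{1}
$$

The weights $\theta$ start as independent standard Gaussians and take $T$ steps $\theta\mapsto\theta-\eta N\gamma^2\nabla_\theta\mathcal L$. Everything except $N$ is fixed.

Let $\Delta_\mu=-\partial\mathcal L/\partial f_\mu$ and $g^\ell_\mu=\gamma N\,\partial f_\mu/\partial h^\ell_\mu$. The kernels are

$$
\Phi^\ell_{\mu\nu}(t,t')=\tfrac1N\phi(h^\ell_\mu(t))\cdot\phi(h^\ell_\nu(t')),\qquad G^\ell_{\mu\nu}(t,t')=\tfrac1N g^\ell_\mu(t)\cdot g^\ell_\nu(t').
$$

Summing the weight updates gives $g^\ell_\mu=\phi'(h^\ell_\mu)\odot z^\ell_\mu$ and

$$
\begin{aligned}
h^\ell_\mu(t)&=\tfrac1{\sqrt N}W^{\ell-1}(0)\,\phi(h^{\ell-1}_\mu(t))+\eta\gamma\sum_{t'<t,\,\nu}\Delta_\nu(t')\,\Phi^{\ell-1}_{\mu\nu}(t,t')\,g^\ell_\nu(t'),\\
z^\ell_\mu(t)&=\tfrac1{\sqrt N}W^{\ell}(0)^\top g^{\ell+1}_\mu(t)+\eta\gamma\sum_{t'<t,\,\nu}\Delta_\nu(t')\,G^{\ell+1}_{\mu\nu}(t,t')\,\phi(h^\ell_\nu(t')).
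\end{aligned} \tag{2}
$$

For $h^1$ and $z^L$ the first terms are $W^0(0)x_\mu/\sqrt d$ and $w(0)$, with $\Phi^0_{\mu\nu}=x_\mu\cdot x_\nu/d$ and $G^{L+1}=1$.

An average over neurons is a multiplication by $J=\frac1N\mathbf 1\mathbf 1^\top$. List the matrix products, kernels and predictions in the order in which they are computed. Training is then a *program*, meaning a finite sequence of fields $\chi_a\in\mathbb R^N$ with

$$
\chi_a=M_ay_a,\qquad y_{a,i}=y_a(\omega_i,\chi_{1,i},\dots,\chi_{a-1,i}),\qquad M_a\in\Big\{J,\ \tfrac{W^\ell(0)}{\sqrt N},\ \tfrac{W^\ell(0)^\top}{\sqrt N}:1\le\ell<L\Big\}. \tag{3}
$$

The maps $y_a$ are tempered and do not depend on $N$. The seeds $\omega_i$ are independent standard Gaussian vectors of fixed dimension, independent of the matrices. For the network, $\omega_i$ consists of $w_i(0)$ and row $i$ of $W^0(0)$.

We prove Propositions 1 and 2 for every program. They therefore also cover biases, a fixed minibatch schedule, and subtraction of the initial output.

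## 3 Review of Dynamical Mean Field Theory

Table 1 lists the order parameters of a program. Each $q_k$ belongs to a step $a$. It is the average of an expression $\psi_k$, and it acts on a neuron through an expression $\pi_k$. The hats $\hat\chi_a$ are commuting indeterminates, given meaning in (5).

| Order parameter at step $a$ | Present when | $\psi$ | $\pi$ |
|---|---|---|---|
| mean $F_a$ | $M_a=J$ | $y_a$ | $\hat\chi_a$ |
| covariance $C_{ab}$, $b\le a$ | $M_b=M_a\ne J$ | $y_ay_b$ | $\hat\chi_a\hat\chi_b$, halved if $b=a$ |
| response $R_{ab}$, $b<a$ | $M_b=M_a^\top\ne J$ | $y_a\hat\chi_b$ | $\hat\chi_ay_b$ |

*Table 1: The order parameters. The matrix $C$ is symmetric, and all other unlisted entries are zero.*

In the network each $C_{ab}$ is a kernel, so it also occurs as a mean, which we compute after $\chi_a$. We count it once, at step $a$, and add its two $\pi$'s.

Number the order parameters $q_1,\dots,q_n$ in order of their steps, breaking ties arbitrarily. Then $\psi_k$ involves only fields before the step of $q_k$. Every term of $\pi_k$ contains a hat at or after that step, and involves only fields before that hat.

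**The single site process.** DMFT replaces (3) by the scalar recursion

$$
\chi_a=s_a+F_a+u_a+\sum_{b<a}R_{ab}\,y_b,\qquad u\sim\mathcal N(0,C), \tag{4}
$$

where $u$ is independent of $\omega$ and $s$ is a deterministic source. A *symbol* is a polynomial $X=\sum_\alpha\hat\chi^\alpha X_\alpha(\omega,\chi)$ with tempered coefficients. To average it, read each hat as a source derivative acting on the whole coefficient:

$$
X^\circ=\sum_\alpha\partial_s^\alpha\big[X_\alpha(\omega,\chi(s))\big],\qquad \langle X\rangle=\mathbb E\,X^\circ\big|_{s=0}. \tag{5}
$$

A source cannot affect earlier fields. This gives the *causality rule*

$$
\langle\hat\chi_aX\rangle=0\quad\text{if the coefficients of }X\text{ involve only fields before step }a. \tag{6}
$$

The DMFT equations are $q_k=\langle\psi_k\rangle$. Their right sides depend only on earlier steps, so they have a unique solution $q_\infty$, found recursively. At each stage $C$ is a direct sum of Gram matrices, hence a valid covariance. From now on $F,C,R$ take these values, and $\langle\cdot\rangle_*$ denotes the resulting average.

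**The action.** Put $q=q_\infty+\delta$, introduce conjugate variables $\hat q$, and write $Q=(\delta,\hat q)$. The DMFT action is the formal power series

$$
S(Q)=\hat q\cdot q+\ln\big\langle e^{\delta\cdot\pi-\hat q\cdot\psi}\big\rangle_*. \tag{7}
$$

This is the Taylor series at the saddle point of the action of [1], in discrete time. To compare the two, write (4) as a Fourier integral. Each $\hat\chi_a$ becomes $-i$ times a Fourier variable and the weight is $e^{-\hat\chi\cdot\chi+q\cdot\pi}$, so moving $q_\infty$ to $q$ inserts $e^{\delta\cdot\pi}$. The average factors over layers into the $\mathcal Z_\ell$ of [1]. The causal entries of their $\gamma A,\gamma B$ are our $R$ and the other entries are $-\hat R$, so their term $-\gamma^2AB$ is $\hat R\cdot R$. The errors $\Delta$ and the tangent kernel are tempered functions of $q$, and we treat them as observables.

## 4 Fluctuations Around Mean Field Theory

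The means and covariances, which include all kernels and predictions, can be measured at width $N$. Let $q^N$ be the vector of their values $q^N_k=\frac1N\sum_i\psi_{k,i}$. When comparing with $q^N$, we restrict $q_\infty$ to these coordinates.

Appendix E shows that $S$ has no constant or linear term and has an invertible Hessian. Write

$$
S=-\tfrac12Q^\top\Sigma^{-1}Q+V(Q),\qquad \Sigma=-[\nabla^2S(0)]^{-1},
$$

so that $V$ starts at degree three. Let $\langle\cdot\rangle_\infty$ be the centered Gaussian average over $Q$ with covariance $\Sigma/N$. Since $\Sigma$ is indefinite, this average is defined on monomials by Wick's rule. Observables enter through their Taylor series at $q_\infty$. We write $b_N\sim\sum_jc_jN^{-j}$ if $b_N=\sum_{j<r}c_jN^{-j}+\mathcal O(N^{-r})$ for every $r$.

**Proposition 1.** *For every tempered observable $O$,*

$$
\mathbb E\,O(q^N)\sim\frac{\langle O\,e^{NV}\rangle_\infty}{\langle e^{NV}\rangle_\infty}, \tag{8}
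$$

*where the right side is a well defined formal power series in $1/N$. In particular,*

$$
\mathbb E\,O(q^N)=\langle O\rangle_\infty+N\big[\langle VO\rangle_\infty-\langle V\rangle_\infty\langle O\rangle_\infty\big]+\mathcal O(N^{-2}). \tag{9}
$$

**Proposition 2.** *Let $\kappa=\langle\psi\psi^\top\rangle_*-q_\infty q_\infty^\top$ and $D=I-\langle\psi\pi^\top\rangle_*$. Then $D$ is lower triangular with unit diagonal, and*

$$
\nabla^2S(0)=\begin{pmatrix}0&D^\top\\D&\kappa\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}D^{-1}\kappa D^{-\top}&-D^{-1}\\-D^{-\top}&0\end{pmatrix}. \tag{10}
$$

*For measured order parameters,*

$$
\operatorname{Cov}(q^N_j,q^N_k)=\tfrac1N\big(D^{-1}\kappa D^{-\top}\big)_{jk}+\mathcal O(N^{-2}), \tag{11}
$$

*and the same formula holds for second moments about $q_\infty$. Moreover, $\sqrt N(q^N-q_\infty)$ converges, in law and in all moments, to the centered Gaussian with covariances $(D^{-1}\kappa D^{-\top})_{jk}$.*

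The proofs are in Appendices A–E. We join $N$ independent copies of (4), at $\lambda=0$, to the program, at $\lambda=1$. Define the symbols

$$
m_k=\frac1N\sum_{i=1}^N\psi_{k,i}-q_{\infty,k},\qquad p_k=\sum_{i=1}^N\pi_{k,i},\qquad H=\sum_{k=1}^nm_kp_k. \tag{12}
$$

The argument has three parts.

- Each derivative in $\lambda$ inserts one factor of $H$, exactly.
- A factor $m_k$ has size about $N^{-1/2}$ unless it absorbs a factor $p_j$ with $j<k$. In each monomial of $H^K$, at least $K/n$ factors have nothing to absorb. High derivatives in $\lambda$ are therefore negligible.
- The Taylor coefficients at $\lambda=0$ involve independent neurons. They are generated by the $N$th power of a single site average, which is where $e^{NS}$ comes from.

## 5 Two Examples

**Two-layer networks.** If $L=1$, every order parameter is a mean. Then $\kappa$ is the ordinary covariance of $\psi$ for one neuron, and $D=I-\partial\langle\psi\rangle/\partial q$. Formula (11) reduces to the delta method for the equation $q=\frac1N\sum_i\psi(\omega_i,q)$.

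**A matrix used in both directions.** Take $\chi_1=W\mathbf 1/\sqrt N$ and $\chi_2=W^\top\chi_1/\sqrt N$, and measure $F_3=|\chi_2|^2/N$. The DMFT equations give $C_{11}=C_{22}=R_{21}=1$ and $F_3=C_{22}+R_{21}^2$. By (11), $N\operatorname{Var}F_3$ tends to the single site variance of the symbol $\chi_2^2+\chi_1^2+2\chi_1\hat\chi_1$. The three variances and the one nonzero cross term sum to $6+2+4+8=20$.

This can be checked directly. Splitting $\chi_2$ along $\mathbf 1$ and its orthogonal complement gives $F_3=\rho^2+\rho\rho'$. Here $N\rho$ and $N\rho'$ are independent chi-squared variables with $N$ and $N-1$ degrees of freedom. The limit is $9\cdot2+2=20$. Omitting the fluctuation of the response would give $8$.

## 6 Gradient Flow Limit

Let $O$ be a tempered function of kernels and predictions whose time arguments are the entries of a vector $t$. For integer $t$, let $c_j^\eta(t)$ be the coefficient of $N^{-j}$ in (8). For a multi-index $\tau$, let $\mathsf d^\tau$ be the corresponding iterated forward difference in $t$.

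**Proposition 3.** *Under the flow $\dot\theta=-N\gamma^2\nabla_\theta\mathcal L$, for every $\tau$,*

$$
\mathbb E\,\partial_t^\tau O\big|_{t=0}\sim\sum_{j\ge0}N^{-j}\lim_{\eta\to0}\eta^{-|\tau|}\,\mathsf d^\tau c^\eta_j(0),
$$

*and all these limits exist.*

The proof is in Appendix F.

A statement at fixed positive time needs further hypotheses. Take $L=1$, $\phi(h)=h^2$, one input with $|x|^2=d$, and square loss with a nonzero label. In the clock $\sigma=\gamma\int_0^t\Delta$, the single site flow is $w'=h^2$, $h'=2wh$, which conserves $h^2-2w^2$. If this quantity is nonnegative, then $w'\ge2w^2$, and $w$ blows up between $\sigma=0$ and $\sigma=1/(2w(0))$. So for any $\sigma\ne0$, a positive fraction of the Gaussian initial conditions has blown up. The remaining possibility, $\sigma\equiv0$, gives $f\equiv0$ and hence $\Delta\ne0$, a contradiction. The continuous time DMFT equations thus have no solution in this example.

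## 7 Discussion

The expansion of [1] follows from one exact derivative and from causality. Causality makes $D$ invertible and bounds the Taylor remainder. No kernel matrix is ever inverted, so repeated inputs, linear activations and vanishing errors need no separate treatment.

The formulas of [1] are stated without regularity hypotheses and mostly in continuous time, which is discretized when the Hessian is inverted numerically. We have proved the finite dimensional statement at every step size. We have not proved it for gradient flow at a fixed positive time, where Section 6 shows that some restriction is necessary. Our smoothness assumption allows tanh, GELU, softplus and polynomials, but excludes ReLU. The series is asymptotic, and its constants may grow quickly with $T$, $P$ and $L$.

## References

[1] B. Bordelon and C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. *NeurIPS*, 2023. arXiv:2304.03408.

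[2] B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.

[3] G. Yang and E. J. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

[4] P. C. Martin, E. D. Siggia and H. A. Rose. Statistical dynamics of classical systems. *Phys. Rev. A* 8, 1973.

[5] J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: A central limit theorem. *Stochastic Process. Appl.* 130, 2020.

[6] G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

[7] E. Mosig García. Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191, 2026.

[8] D. Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275, 2026.

[9] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.

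[10] A. Panahi. A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310, 2026.

[11] F. Parraud. Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices. arXiv:2011.04146, 2020.

[12] E. Golikov and G. Yang. Non-Gaussian tensor programs. *NeurIPS*, 2022.

[13] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18, 1989.

[14] J. Zinn-Justin. *Quantum Field Theory and Critical Phenomena*. Oxford University Press, 2021.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

# Appendix

## A The Interpolation

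Give each neuron an independent copy of $u$ and its own sources. For $\lambda\in[0,1]$, define fields in $\mathbb R^N$ by

$$
\chi_a=s_a+M_a^\lambda y_a+\sqrt{1-\lambda}\,u_a+(1-\lambda)\Big(F_a\mathbf 1+\sum_{b<a}R_{ab}\,y_b\Big), \tag{13}
$$

where $M_a^\lambda=\lambda J$ if $M_a=J$, and $M_a^\lambda=\sqrt\lambda\,M_a$ otherwise. Symbols may now involve all neurons, with one hat $\hat\chi_{a,i}$ for each source. Formula (5) defines an average $\langle\cdot\rangle_\lambda$, and (6) still holds. At fixed $N$ all fields are tempered in the sources and Gaussian variables, so we may differentiate under expectations.

**Lemma 1.** *For every symbol $X$, we have $\frac{d}{d\lambda}\langle X\rangle_\lambda=\langle HX\rangle_\lambda$ on $[0,1]$.*

*Proof.* Suppose a real parameter $\epsilon$ enters (13) through terms $\epsilon v_a$, where $v_a$ involves only fields before step $a$. Differentiating the recursion gives $\partial_\epsilon\chi=(\partial\chi/\partial s)\,v$. Since $v_a$ does not depend on $s_a$, a symbol without hats satisfies

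$$
\partial_\epsilon X=\sum_{a,i}v_{a,i}\,\partial_{s_{a,i}}X=\sum_{a,i}\partial_{s_{a,i}}(v_{a,i}X).
$$

Applying source derivatives to both sides gives, for all symbols,

$$
\partial_\epsilon X^\circ=\big((\hat\chi\cdot v)X\big)^\circ. \tag{14}
$$

Now let $\epsilon$ be an independent centered Gaussian. By the heat equation and two uses of (14), differentiating $\langle X\rangle$ in the variance of $\epsilon$ inserts $\frac12(\hat\chi\cdot v)^2$.

Apply this to the entries of $\sqrt{\lambda/N}\,W^\ell(0)$, which have variance $\lambda/N$. Let $a,a'$ run over the steps that use this matrix, and $b,b'$ over those that use its transpose. The inserted symbol is

$$
\begin{aligned}
\frac1{2N}\sum_{i,j}\Big(\sum_a\hat\chi_{a,i}y_{a,j}+\sum_b\hat\chi_{b,j}y_{b,i}\Big)^2
={}&\frac12\sum_{a,a'}(\hat\chi_a\cdot\hat\chi_{a'})\frac{y_a\cdot y_{a'}}N+\frac12\sum_{b,b'}(\hat\chi_b\cdot\hat\chi_{b'})\frac{y_b\cdot y_{b'}}N\\
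&+\sum_{a,b}(\hat\chi_a\cdot y_b)\frac{y_a\cdot\hat\chi_b}N.
\end{aligned}
$$

The last summand is symmetric in $a$ and $b$, so it is the response term of whichever step is later. By (14), each $\lambda J$ inserts $(\hat\chi_a\cdot\mathbf 1)(\mathbf 1\cdot y_a)/N$. By Table 1, the matrices together insert $\sum_kp_k(m_k+q_{\infty,k})$.

In the same way, the remaining terms of (13) insert

$$
-\frac12\sum_{a,b}C_{ab}\,\hat\chi_a\cdot\hat\chi_b-\sum_aF_a\,\hat\chi_a\cdot\mathbf 1-\sum_{b<a}R_{ab}\,\hat\chi_a\cdot y_b=-\sum_kp_k\,q_{\infty,k}.
$$

The total is $H$. This proves the identity on $(0,1)$, and continuity extends it to the endpoints. ∎

## B Concentration of Averages

Write $Y\prec N^c$ if $\|Y\|_{L^r}=\mathcal O(N^{c'})$ for every $r<\infty$ and $c'>c$, uniformly in $\lambda$. Such bounds multiply, by Hölder's inequality. They also pass to the maximum of $N$ identically distributed variables, since $\|\max_i|Y_i|\|_{L^r}\le N^{1/r}\|Y_1\|_{L^r}$ and $r$ may be taken large.

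We use two standard estimates.

- For a tempered function $Y$ of a standard Gaussian vector and $r\ge2$, we have $\|Y-\mathbb EY\|_{L^r}\le c_r\|\,|\nabla Y|\,\|_{L^r}$, with $c_r$ independent of the dimension [15].
- An $N\times N$ standard Gaussian matrix satisfies $\mathbb P(\|W\|_{\rm op}>2\sqrt N+x)\le e^{-x^2/2}$ for $x\ge0$ [16]. Hence $\|M_a\|_{\rm op}\prec1$.

A *program vector* is a fixed tempered function, applied coordinatewise, of the seeds and fields of a program.

**Lemma 2.** *The average $\bar y=\frac1N\sum_iy_i$ of a program vector satisfies $\bar y\prec1$ and $\bar y-\mathbb E\bar y\prec N^{-1/2}$.*

*Proof.* Let $\partial y$ be the Jacobian of $y$ in all the standard Gaussian variables. We show by induction that

$$
\|y\|_\infty\prec1,\qquad\|\partial y\|_{\rm op}\prec1.
$$

These bounds hold for seeds and are preserved by tempered coordinatewise maps. If they hold for $y$, then $\chi=M_ay$ satisfies

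$$
|\chi|\prec\sqrt N,\qquad\|\partial\chi\|_{\rm op}\le\|M_a\|_{\rm op}\|\partial y\|_{\rm op}+|y|/\sqrt N\prec1.
$$

Relabeling the neurons preserves the law of the program, so $(\mathbb E\chi_i)^2\le\mathbb E|\chi|^2/N\prec1$. The Poincaré inequality gives $\chi_i-\mathbb E\chi_i\prec1$. Thus $\|\chi\|_\infty\prec1$, which completes the induction.

Finally, $|\nabla\bar y|\le N^{-1/2}\|\partial y\|_{\rm op}$, and we apply the Poincaré inequality again. ∎

The lemma applies to (13) at $s=0$, uniformly in $\lambda$, once the standard Gaussians generating $u$ are added to the seeds. It also applies to derivatives in real parameters on which the maps depend in a jointly tempered way. Such a derivative commutes with each $M_a$, so by the chain rule it takes program vectors to program vectors of a longer program.

Here and below, constants depend on the program only through its length, its seed dimension, and the polynomial bounds on its maps and their derivatives.

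## C Counting Powers of the Width

For a multi-index $\alpha$, write $\alpha_{\le k}=\sum_{j\le k}\alpha_j$, and define $\alpha_{<k}$ likewise.

**Lemma 3.** *For all multi-indices $\alpha,\beta$ and all $k\le n$,*

$$
\langle m^\alpha p^\beta\rangle_\lambda\prec N^{-(\alpha_{\le k}-\beta_{<k})/2}. \tag{15}
$$

*Proof.* We use induction on $k$.

*Step 1: a single factor.* The DMFT equations say that $\langle m_k\rangle_0=0$. By Lemma 1,

$$
\frac d{d\lambda}\langle m_k\rangle_\lambda=\sum_j\langle m_km_jp_j\rangle_\lambda.
$$

The terms with $j\ge k$ vanish by (6). Those with $j<k$ are $\prec N^{-1/2}$, by (15) at index $j$. Together with the induction hypothesis, this gives

$$
\langle m_j\rangle_\lambda\prec N^{-1/2}\qquad\text{for all }j\le k. \tag{16}
$$

*Step 2: hats become parameter derivatives.* Split each $p_j$ into its terms and drop constant factors. Give every factor containing a hat its own parameters and, where shown, its own independent standard Gaussian vector $\zeta\in\mathbb R^N$. Add the following terms to (13).

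| Factor | Added term |
|---|---|
| $p=\hat\chi_a\cdot\mathbf 1$ | $\epsilon\mathbf 1$ at step $a$ |
| $p=\hat\chi_a\cdot y_b$ | $\epsilon y_b$ at step $a$ |
| $p=\hat\chi_a\cdot\hat\chi_b$ | $\epsilon\zeta$ at step $a$ and $\epsilon'\zeta$ at step $b$ |
| $m=y_a\cdot\hat\chi_b/N-R_{ab}$ | $\epsilon\zeta$ at step $b$ |

In the last case put $\tilde m=y_a\cdot\zeta/N-\epsilon R_{ab}$. For factors $m$ without hats put $\tilde m=m$. Then

$$
\langle m^\alpha p^\beta\rangle_\lambda=\mathbb E\Big[\partial_{\rm all}\prod\tilde m\Big], \tag{17}
$$

where $\partial_{\rm all}$ differentiates once in every parameter, at zero parameters and zero source.

To see this, apply (14). Each derivative inserts the corresponding $\hat\chi\cdot v$. In the last case it also acts on the explicit $\epsilon$, turning $\tilde m$ into $(\hat\chi_b\cdot\zeta)(y_a\cdot\zeta)/N-R_{ab}$. At zero parameters the fields do not depend on the $\zeta$'s, and $\mathbb E\zeta\zeta^\top=I$ restores each original factor.

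*Step 3: counting.* Expand (17) by the product rule. The number of terms does not depend on $N$. Each is the expectation of a product of variables $Y=\partial_I\tilde m$, where the sets $I$ partition the parameters. Adding the $\zeta$'s to the seeds, Lemma 2 gives $Y\prec1$ and $Y-\mathbb EY\prec N^{-1/2}$.

Say that $Y$ *absorbs* a factor $p$ if $I$ contains all the parameters of that factor. Consider the $\alpha_{\le k}$ variables $Y$ that come from some $m_j$ with $j\le k$.

If one of them absorbs a factor $p_{j'}$ with $j'\ge k$, it is zero, because one parameter of that factor enters after all the fields in $\tilde m$. Distinct variables absorb distinct factors. So in a nonzero term, at least $\alpha_{\le k}-\beta_{<k}$ of these variables absorb nothing.

Let $Y$ be one that absorbs nothing. There are three cases.

- The set $I$ consists exactly of the parameters of its own factor $m_j$ (one or none). Then $\mathbb EY=\langle m_j\rangle_\lambda$ by (17), and (16) applies.
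- The set $I$ contains a parameter of another factor. That factor is either a response $m$, or a factor $\hat\chi_a\cdot\hat\chi_b$ whose other parameter is not in $I$. Then $Y$ is linear in that factor's $\zeta$, so $\mathbb EY=0$.
- The set $I$ is empty and $m_j$ is a response. Then $Y=y_a\cdot\zeta/N$, so $\mathbb EY=0$.

In each case $Y\prec N^{-1/2}$. Multiplying the bounds proves (15). ∎

## D Expansion of Observables

We now prove Proposition 1.

*Step 1: Taylor expansion in $\lambda$.* We have $H^K/K!=\sum_{|\alpha|=K}m^\alpha p^\alpha/\alpha!$, and each such $\alpha$ has an entry $\alpha_k\ge K/n$. Lemma 3 at that index gives $\langle m^\beta H^K\rangle_\lambda\prec N^{-K/(2n)}$. By Lemma 1 and Taylor's theorem,

$$
\langle m^\beta\rangle_1-\sum_{|\alpha|<K}\frac1{\alpha!}\langle m^{\alpha+\beta}p^\alpha\rangle_0\prec N^{-K/(2n)}. \tag{18}
$$

*Step 2: independent neurons.* At $\lambda=0$ the neurons are independent copies of (4). Hence, as formal series in $Q$,

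$$
Z:=\big\langle e^{\delta\cdot p-N\hat q\cdot m}\big\rangle_0=e^{N(S-\hat q\cdot\delta)}.
$$

For a formal series $U(Q)$, define

$$
\Lambda(U)=\sum_\alpha\frac{(-1/N)^{|\alpha|}}{\alpha!}\,\partial_\delta^\alpha\partial_{\hat q}^\alpha(UZ)\Big|_{Q=0}. \tag{19}
$$

If $U=\delta^\beta\hat q^\sigma$, the term with index $\alpha$ vanishes unless $\alpha\ge\beta$ and $\alpha\ge\sigma$. It then equals

$$
\frac{\alpha!\,(-1/N)^{|\sigma|}}{(\alpha-\beta)!\,(\alpha-\sigma)!}\,\langle m^{\alpha-\sigma}p^{\alpha-\beta}\rangle_0. \tag{20}
$$

This is a Laurent polynomial in $N$. By Lemma 3 its order in $1/N$ is at least $(|\sigma|+\alpha_k+\beta_{<k})/2$ for every $k$.

Choosing the largest $\alpha_k$ gives order at least $|\alpha|/(2n)$. So only finitely many triples $(\alpha,\beta,\sigma)$ contribute to each power, and $\Lambda(U)$ is a well defined formal series for every $U$. Choosing $k=n$ shows that a monomial of degree $e$ is sent to a series of order at least $e/2$.

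Comparing (18) with (20) at $\sigma=0$ gives

$$
\langle m^\beta\rangle_1\sim\Lambda(\delta^\beta),\qquad\text{and in particular }\Lambda(1)=1. \tag{21}
$$

*Step 3: $\Lambda$ is the saddle point expansion.* Shifting $\alpha_k$ by one shows that the sum in (19) vanishes when $UZ$ is replaced by $(\partial_{\hat q_k}+N\delta_k)(UZ)$ or by $(\partial_{\delta_k}+N\hat q_k)(UZ)$. By the formula for $Z$, this says that $\Lambda(\partial_iU+NU\partial_iS)=0$ for every coordinate $Q_i$. Since $\nabla S=-\Sigma^{-1}Q+\nabla V$, we get

$$
\Lambda(Q_iU)=\sum_j\Sigma_{ij}\,\Lambda\big(N^{-1}\partial_jU+U\partial_jV\big). \tag{22}
$$

Now let $\Lambda'(U)=\langle Ue^{NV}\rangle_\infty/\langle e^{NV}\rangle_\infty$. For a monomial $U$ of degree $e$, Wick's rule shows that

$$
N^j\langle UV^j\rangle_\infty\text{ has order at least }(e+j)/2\text{ in }1/N. \tag{23}
$$

So $\Lambda'$ is well defined and also sends degree $e$ to order at least $e/2$. It satisfies (22), by Wick's rule in the form $\langle Q_iU\rangle_\infty=N^{-1}\sum_j\Sigma_{ij}\langle\partial_jU\rangle_\infty$.

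The difference $E=\Lambda-\Lambda'$ therefore satisfies (22) and $E(1)=0$. Suppose it sends every monomial of degree $e$ to order at least $(e+r)/2$, for all $e$. This holds for $r=0$. We improve $r$ to $r+1$ by induction on $e$, starting from $E(1)=0$. If $Q_iU$ has degree $e$, then:

- $N^{-1}E(\partial_jU)$ has order at least $(e+r+1)/2$, by the induction on $e$;
- $E(U\partial_jV)$ has order at least $(e+r+1)/2$, because $U\partial_jV$ starts at degree $e+1$.

By (22), the same bound holds for $E(Q_iU)$. So $r$ can be taken arbitrarily large, and $\Lambda=\Lambda'$.

*Step 4: general observables.* At $\lambda=1$ and $s=0$, the measured coordinates of $m$ are $q^N-q_\infty$. So (21) proves (8) for polynomials. Lemma 2 and (16) give $|q^N-q_\infty|\prec N^{-1/2}$. Replacing a tempered $O$ by its Taylor polynomial of degree $2r$ therefore changes both sides of (8) by $\mathcal O(N^{-r})$. This proves (8).

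For (9), we may subtract a constant so that $O(q_\infty)=0$. By (23), the terms of the ratio with two or more factors of $V$ then have order at least $3/2$. Only integer powers occur, so their order is at least $2$. ∎

## E Propagator Structure

We now prove Proposition 2. The derivation of (10) uses only Section 3.

Applying (6) to the latest hat in each term gives $\langle\pi^\beta\rangle_*=0$ for $\beta\ne0$. Hence $S(\delta,0)=0$. Differentiating (7) at $Q=0$ gives

$$
\partial_{\hat q}S=q_\infty-\langle\psi\rangle_*=0,\qquad\partial_{\hat q}\partial_\delta^\top S=D,\qquad\partial_{\hat q}\partial_{\hat q}^\top S=\kappa.
$$

By (6) again, $\langle\psi_k\pi_j\rangle_*=0$ for $j\ge k$. So $D$ is lower triangular with unit diagonal. The two matrices in (10) multiply to $-I$, which proves (10).

By (8) and (23),

$$
\mathbb E(q^N-q_\infty)^\beta=\langle\delta^\beta\rangle_\infty+\mathcal O\big(N^{-\lceil(|\beta|+1)/2\rceil}\big).
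$$

For $|\beta|=1$ this shows that the bias is $\mathcal O(N^{-1})$. For $|\beta|=2$ it gives the second moments, and then (11). For general $\beta$ it shows that the moments of $\sqrt N(q^N-q_\infty)$ converge to those given by Wick's rule. The limiting covariance is positive semidefinite, being a limit of covariances. A Gaussian law is determined by its moments, so convergence in law follows. ∎

## F Taylor Coefficients of Gradient Flow

We now prove Proposition 3. The case $\tau=0$ is Proposition 1, so let $k=|\tau|\ge1$. Put $Y(\eta)=\mathsf d^\tau O(0)$, computed along gradient descent with step size $\eta$.

Write $b=-N\gamma^2\nabla_\theta\mathcal L$. One forward difference takes a smooth function $\Psi(\theta,\eta)$ to $\Psi(\theta+\eta b(\theta),\eta)-\Psi(\theta,\eta)$. This is $\eta$ times a smooth function whose value at $\eta=0$ is $b\cdot\nabla_\theta\Psi$. Iterating in each time argument shows that, for fixed initial weights, $Y$ vanishes to order $k$ at $\eta=0$. Moreover, $Y^{(k)}(0)/k!$ equals $\partial_t^\tau O|_{t=0}$ under the flow. Taylor's formula gives

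$$
\eta^{-k}\,\mathbb EY(\eta)=\int_0^1\frac{(1-x)^{k-1}}{(k-1)!}\,\mathbb EY^{(k)}(x\eta)\,dx. \tag{24}
$$

By Appendix B, $Y^{(k)}(\eta)$ is a mean in a longer program, whose maps obey bounds uniform in $\eta\in[0,1]$. Proposition 1 gives $\mathbb EY^{(k)}(\eta)\sim\sum_je_j(\eta)N^{-j}$ with uniform remainders. The left side is continuous in $\eta$ for each $N$. By induction on $j$, each $e_j$ is a uniform limit of continuous functions, and so is continuous.

For $\eta>0$, comparing coefficients in (24) gives

$$
\eta^{-k}\,\mathsf d^\tau c_j^\eta(0)=\int_0^1\frac{(1-x)^{k-1}}{(k-1)!}\,e_j(x\eta)\,dx.
$$

As $\eta\to0$ this tends to $e_j(0)/k!$, which is the coefficient of $N^{-j}$ in $\mathbb E\,\partial_t^\tau O|_{t=0}$. ∎
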